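\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Proj}{\mathcal{P}_{\Mcal}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\teta}{\tilde{\eta}}
\newcommand{\hz}{\widehat{z}}
\DeclareMathOperator{\grad}{grad}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title{A Short Convergence Proof for Federated Learning\\ on Compact Smooth Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Hu, So, and Johansson proved that a projection-based federated algorithm with local updates converges on compact smooth submanifolds, however heterogeneous the client data are. We give a short proof of their theorem. It uses two facts about a nearest point: it is at least as close as the starting point, and its residual is a normal vector. These facts yield a Euclidean-type descent inequality for steps of any length and direction. A single triangle-inequality estimate then controls the client drift in all rounds at once. The proof needs no tubular neighborhood, no regularity of the projection, and no Lyapunov function. It recovers the theorem with its original constants under a weaker step-size condition, and it replaces the constant noise term by one proportional to the step size.
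\end{abstract}

\section{Introduction}
In federated learning (FL), clients keep their data and train a common model through a server. In tasks such as principal component analysis, the model must also lie on a manifold. This leads to the problem
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\Mcal\subset\R^{d\times k}}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)=\frac1{m_i}\sum_{l=1}^{m_i}f_{il}(x),
\end{equation}
where $\Mcal$ is a compact smooth embedded submanifold and $f_{il}$ is the smooth, possibly nonconvex loss on the $l$-th data point of client $i$. The losses of different clients need not resemble one another.

Zhang, Hu, So, and Johansson \cite{ZHSJ} designed an algorithm for \eqref{eq:problem} that combines local stochastic steps, drift corrections, and nearest-point projections. Their main result \cite[Theorem 4.3]{ZHSJ} gives an $\mathcal O(1/R)$ rate over $R$ rounds, up to a constant noise term. Its proof faces three difficulties.
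{\bf (i)} The projection is not globally Lipschitz. The iterates are therefore confined to a tube around $\Mcal$, where proximal smoothness and a bound on the second derivative of the projection are available.
{\bf (ii)} The server direction is not a tangent vector. Descent is therefore obtained from a three-point inequality, applied both to the true step and to a virtual centralized step.
{\bf (iii)} The drift and the corrections depend on each other. This is handled by a recursion over local steps, a recursion over rounds, and a Lyapunov function.
We show that all of this machinery can be dropped.

\subsection{Contributions}
{\bf 1)} We dispose of (i) and (ii) with one inequality (Lemma~\ref{lem:descent}): for every $x\in\Mcal$ and every $w\in\R^{d\times k}$,
\[
f(\Proj(x+w))\le f(x)+\iprod{\grad f(x)}{w}+4L\|w\|^2 .
\]
Its proof takes a few lines, and it is the only place where geometry enters.

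{\bf 2)} We dispose of (iii) by measuring every quantity in one root-mean-square norm over rounds, clients, and randomness. In this norm the drift is at most a quarter of itself plus harmless terms (Lemma~\ref{lem:drift}), so there is no recursion to solve.

{\bf 3)} The resulting Theorem~\ref{thm:main} contains \cite[Theorem 4.3]{ZHSJ} and is stronger in two respects. The step size is restricted only through the smoothness constant $L$, and the noise term tends to zero with the step size.

\subsection{Related work}
\textbf{Corrected local updates in Euclidean space.} Drift corrections of the type used here appear in SCAFFOLD \cite{scaffold}. The algorithm of \cite{ZHSJ} descends from the composite method of \cite{ZHJ}. Other methods for nonconvex composite FL include \cite{fedcanon,fednmap}. We follow the usual practice in FL analyses of polarizing the inner product between the gradient and the update direction. Closing a loop of inequalities between norms of whole trajectories is the small-gain idea, used for gradient tracking in \cite{NOS}.

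\textbf{Federated learning on manifolds.} Li and Ma \cite{LiMa} aggregate models with the exponential map and its inverse. To our knowledge, the original proof is the only earlier proof of the theorem of \cite{ZHSJ}. The zeroth-order extension by Wang et al.\ \cite{Wang} keeps the three-point inequality and step-size restrictions of the same form. Pautrel et al.\ \cite{Pautrel} analyze a different projection-based method, which has no corrections and allows partial participation and differential privacy.

\textbf{Inequalities for projected steps.} For tangent steps and retractions, descent inequalities like ours are due to Boumal, Absil, and Cartis \cite{BAC}. Steps with a normal component are treated in \cite{DengHu,DLZ} through the smoothness of the projection near $\Mcal$. The closest precursor of Lemma~\ref{lem:descent} is in \cite[Section 3]{Wang}. There, a small ambient perturbation is split into a displacement on $\Mcal$ and a normal residual in order to study a gradient estimator. We use the same splitting, but we pair the residual with the gradient at the \emph{projected} point, so the step need not be small. Xu, Jin, and Yang \cite{XJY} used comparison with the starting point, together with first-order optimality, to analyze proximal steps for nonconvex regularizers.

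\section{Preliminaries}
We use the Frobenius inner product and norm, and we take $\Mcal$ to have no boundary. Notation needed only in the proofs is collected in Appendix~\ref{app:notation}.

\subsection{Optimization on manifolds}
Let $T_x\Mcal$ be the tangent space at $x\in\Mcal$. The Riemannian gradient $\grad f(x)$ is the orthogonal projection of $\nabla f(x)$ onto $T_x\Mcal$. A point $x\in\Mcal$ is stationary if $\grad f(x)=0$. We write $f^\star=\min_{\Mcal}f$.

\subsection{Projection onto $\Mcal$}
For $q\in\R^{d\times k}$, let $\Proj(q)$ be a point of $\Mcal$ nearest to $q$, with ties broken by any fixed rule. The point $p=\Proj(q)$ satisfies
\begin{equation}\label{eq:nearest}
\|q-p\|\le\|q-x\|\quad\text{for all }x\in\Mcal,
\qquad\text{and}\qquad q-p\perp T_p\Mcal .
\end{equation}
The first property is the definition. The second follows by differentiating $\|q-\cdot\|^2$ along curves in $\Mcal$ through its minimizer $p$. We use nothing else about $\Proj$.

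\section{The algorithm}
\subsection{Algorithm description}
Algorithm~\ref{alg} restates the method of \cite{ZHSJ}, with the abbreviation $y^r=\Proj(x^r)$. Each round has $\tau$ local steps, $\eta$ and $\eta_g$ are the local and server step sizes, and $\grad f_i(z;\mB)$ is the average of $\grad f_{il}(z)$ over a mini-batch $\mB$.

\begin{algorithm}[htbp]
\caption{The method of Zhang, Hu, So, and Johansson \cite{ZHSJ}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $R$, $\tau$, $b$, $\eta$, $\eta_g$, $x^1$. Put $\teta=\eta_g\eta\tau$ and $c_i^1=0$ for all $i$.
\For{$r=1,\dots,R$}
\State Each client $i$ starts from $\hz_{i,0}^r=z_{i,0}^r=y^r:=\Proj(x^r)$.
\For{$t=0,\dots,\tau-1$}
\State Each client $i$ draws a mini-batch $\mB_{i,t}^r$ of size $b$ from its data.
\State $\hz_{i,t+1}^r=\hz_{i,t}^r-\eta\big(\grad f_i(z_{i,t}^r;\mB_{i,t}^r)+c_i^r\big)$, \quad $z_{i,t+1}^r=\Proj(\hz_{i,t+1}^r)$.
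\EndFor
\State The server broadcasts $x^{r+1}=y^r+\eta_g\big(\frac1n\sum_{i}\hz_{i,\tau}^r-y^r\big)$.
\State Each client $i$ sets $c_i^{r+1}=(y^r-x^{r+1})/\teta-v_i^r$, where $v_i^r:=\frac1\tau\sum_{t<\tau}\grad f_i(z_{i,t}^r;\mB_{i,t}^r)$.
\EndFor
\State \textbf{Output:} $y^{R+1}:=\Proj(x^{R+1})$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm intuition}
Let $v^r=\frac1n\sum_i v_i^r$. Line 6 gives $\hz_{i,\tau}^r=y^r-\eta\tau(v_i^r+c_i^r)$. Suppose that $\sum_i c_i^r=0$, which is true for $r=1$. Then Line 8 gives $x^{r+1}=y^r-\teta v^r$, and Line 9 gives $c_i^{r+1}=v^r-v_i^r$, so the corrections again sum to zero. By induction, in every round,
\begin{equation}\label{eq:compact}
y^{r+1}=\Proj(y^r-\teta v^r),\qquad c_i^{r+1}=v^r-v_i^r .
\end{equation}
Thus the server performs projected stochastic gradient descent, with a bias that arises because the gradients are evaluated at $z_{i,t}^r$ instead of $y^r$.

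\section{Analysis}
We work with the smoothness constant and the sampling model of \cite{ZHSJ}.

\begin{assumption}\label{asm:smooth}
There is $L>0$ such that, for all $i$ and all $x,y\in\Mcal$,
\begin{align}
&f_i(y)\le f_i(x)+\iprod{\grad f_i(x)}{y-x}+\tfrac L2\|y-x\|^2,\label{eq:upper}\\
&\|\grad f_i(x)-\grad f_i(y)\|\le L\|x-y\|.\label{eq:lip}
\end{align}
\end{assumption}

In \cite{ZHSJ}, each $\nabla f_{il}$ is Lipschitz on the convex hull of $\Mcal$, and $L$ is \emph{defined} as a constant for which every $f_{il}$ satisfies \eqref{eq:upper} and \eqref{eq:lip}. (A finite such constant exists under that hypothesis by \cite[Lemma 4.2]{DengHu}.) Both inequalities survive averaging, so they hold for each $f_i$ and for $f$ with the same $L$.

Let $\mF_t^r$ be the $\sigma$-algebra generated by all mini-batches drawn before local step $t$ of round $r$.

\begin{assumption}\label{asm:noise}
Given $\mF_t^r$, the clients draw their mini-batches independently, and the errors $\xi_{i,t}^r:=\grad f_i(z_{i,t}^r;\mB_{i,t}^r)-\grad f_i(z_{i,t}^r)$ satisfy
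\[
\bE[\xi_{i,t}^r\mid\mF_t^r]=0,\qquad \bE[\|\xi_{i,t}^r\|^2\mid\mF_t^r]\le\sigma^2/b .
\]
\end{assumption}

Independence across clients is left implicit in \cite{ZHSJ}, where it supplies the factor $1/n$ in the variance bound for $v^r$. Without it no such factor can be expected: if all clients had the same data and batches, then for $\tau=1$ and fixed $\teta$ the iterates would not depend on $n$.

As in \cite{ZHSJ}, stationarity at $y\in\Mcal$ is measured by
\[
\mG_{\teta}(y):=\big(y-\Proj(y-\teta\grad f(y))\big)/\teta .
\]
The initialization enters through
\[
\Delta:=f(y^1)-f^\star,\qquad
\zeta^2:=\frac1n\sum_{i=1}^n\|\grad f_i(y^1)-\grad f(y^1)\|^2,\qquad
\Omega^1:=\Delta+\frac{(\eta\tau)^2}{\teta}\,\zeta^2 .
\]
This is exactly the constant $\Omega^1$ of \cite{ZHSJ}, the initial value of the Lyapunov function in their Appendix A.1.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:noise} hold, and let $\eta_g=\sqrt n$ and $0<\teta\le 1/(24L)$. Then, for every $R\ge1$, Algorithm~\ref{alg} satisfies
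\begin{equation}\label{eq:main}
\frac1R\sum_{r=1}^R\bE\|\mG_{\teta}(y^r)\|^2
\le\frac4R\sum_{r=1}^R\bE\|\grad f(y^r)\|^2
\le\frac{8\Omega^1}{\sqrt n\,\eta\tau R}+\frac{80\,\teta L\,\sigma^2}{n\tau b}.
\end{equation}
\end{theorem}

The complete proof is in the appendix.

{\bf Recovery of the original theorem.} Theorem 4.3 of \cite{ZHSJ} assumes that $\Mcal$ is $2\gamma$-proximally smooth, that $\eta_g=\sqrt n$, and that
\[
\teta\le\min\Big\{\frac1{24ML},\ \frac{\gamma}{6D_f},\ \frac1{D_fL_{\mathcal P}}\Big\},
\qquad M=\max\{\operatorname{diam}(\Mcal)/\gamma,\,2\}.
\]
Here $D_f$ bounds the Euclidean gradients on $\Mcal$, and $L_{\mathcal P}$ bounds $D^2\Proj$ on the $\gamma$-tube. Its conclusion is
\[
\frac1R\sum_{r=1}^R\bE\|\mG_{\teta}(y^r)\|^2\le\frac{8\Omega^1}{\sqrt n\,\eta\tau R}+\frac{64\sigma^2}{n\tau b}.
\]
Since $M\ge2$, these step sizes satisfy our condition. Since $80\teta L\le 10/3<64$, the conclusion follows from \eqref{eq:main}.

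{\bf Vanishing error with a fixed batch size.} Suppose $\Delta,\sigma>0$ and take
$\teta=\min\{1/(24L),\sqrt{n\tau b\Delta/(10L\sigma^2R)}\}$. Substituting this value and $\Omega^1=\Delta+\teta\zeta^2/n$ into \eqref{eq:main} gives
\[
\frac1R\sum_{r=1}^R\bE\|\grad f(y^r)\|^2\le\frac{48L\Delta+2\zeta^2/n}{R}+13\sqrt{\frac{L\Delta\sigma^2}{n\tau bR}} .
\]
So the neighborhood in the original theorem can be made arbitrarily small without enlarging the batches.

\section{Conclusions and limitations}
The convergence theorem of \cite{ZHSJ} follows from the two nearest-point properties \eqref{eq:nearest} and one drift estimate. The same argument permits larger steps and gives a smaller noise term.

{\bf Limitations.} The constants $\gamma$, $M$, $D_f$, and $L_{\mathcal P}$ no longer appear, but the curvature of $\Mcal$ still affects the value of $L$. Like \cite{ZHSJ}, we require exact projections and full participation. The algorithm is unchanged, so we refer to that paper for numerical experiments.

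\begin{thebibliography}{99}
\small
\bibitem{ZHSJ} J.~Zhang, J.~Hu, A.~M.-C. So, and M.~Johansson. Nonconvex federated learning on compact smooth submanifolds with heterogeneous data. \emph{NeurIPS}, 2024. arXiv:2406.08465.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{ZHJ} J.~Zhang, J.~Hu, and M.~Johansson. Composite federated learning with heterogeneous data. arXiv:2309.01795, 2023.
\bibitem{fedcanon} Y.~Zhou, J.~Zhong, X.~Shi, G.~Wen, and X.~Yu. FedCanon: Non-convex composite federated learning with efficient proximal operation on heterogeneous data. arXiv:2504.11903, 2025.
\bibitem{fednmap} K.~Huang, S.~Pu, and K.~H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.
\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.
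\bibitem{LiMa} J.~Li and S.~Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668, 2022.
\bibitem{Wang} H.~Wang, Z.~Pan, C.~He, J.~Li, and B.~Jiang. Federated learning on Riemannian manifolds: A gradient-free projection-based approach. arXiv:2507.22855, 2025.
\bibitem{Pautrel} T.~Pautrel, F.~Bouchard, G.~Ginolhac, A.~Mian, and A.~Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.
\bibitem{BAC} N.~Boumal, P.-A. Absil, and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA Journal of Numerical Analysis}, 39(1), 2019.
\bibitem{DengHu} K.~Deng and J.~Hu. Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds. arXiv:2304.08241, 2023.
\bibitem{DLZ} W.~Ding, J.~Li, and S.~Zhang. Convergence analysis of the transformed gradient projection algorithms on compact matrix manifolds. arXiv:2404.19392, 2024.
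\bibitem{XJY} Y.~Xu, R.~Jin, and T.~Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. arXiv:1902.07672, 2019.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Notations}\label{app:notation}
The hypotheses of Theorem~\ref{thm:main} are in force throughout. Put
\[
\alpha:=\teta L\le\frac1{24},\qquad s:=\frac{\sigma}{\sqrt{n\tau b}},\qquad \kappa:=\frac{\zeta}{\sqrt{nR}} .
\]
For an array $a=(a_i^r)$ of random matrices, define the $L^2$ norm
\[
\av{a}^2:=\frac1{nR}\sum_{r=1}^R\sum_{i=1}^n\bE\|a_i^r\|^2 .
\]
An array without a client index is taken to be constant in $i$. If $\bar a^r=\frac1n\sum_i a_i^r$, then $\av a^2=\av{\bar a}^2+\av{a-\bar a}^2$. Hence neither averaging nor centering over the clients increases the norm. All norms below are finite, since there are only finitely many possible mini-batches.

Write $g_i^r:=\grad f_i(y^r)$ and $g^r:=\grad f(y^r)$. The noise-free server direction and the accumulated local errors are
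\[
u^r:=\frac1{n\tau}\sum_{i=1}^n\sum_{t<\tau}\grad f_i(z_{i,t}^r),\qquad
e_{i,t}^r:=\frac1\tau\sum_{\ell<t}\big(\grad f_i(z_{i,\ell}^r;\mB_{i,\ell}^r)-g_i^r\big)\quad(0\le t\le\tau).
\]
In particular, $v_i^r=g_i^r+e_{i,\tau}^r$. The size of $u=(u^r)$ and the size of the drift are
\[
U:=\av u,\qquad Z:=L\max_{0\le t<\tau}\av{z_t-y},
\]
where $z_t$ denotes the array $(z_{i,t}^r)$, and similarly for $e_t$.

By Assumption~\ref{asm:noise}, the errors $\xi_{i,t}^r$ are pairwise orthogonal in $L^2$, so their second moments add. By \eqref{eq:lip}, each array $(\grad f_i(z_{i,t}^r)-g_i^r)$ with $t<\tau$ has norm at most $Z$. Therefore
\begin{equation}\label{eq:basic}
\av{v-u}\le s,\qquad \av{u-g}\le Z,\qquad \av{e_t}\le\sqrt n\,s+Z,
\end{equation}
where $v=(v^r)$ and $g=(g^r)$.

\subsection{Preliminary lemmas}
The first lemma lets us treat a projected step like a Euclidean one.

\begin{lemma}\label{lem:descent}
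Let $x\in\Mcal$, $w\in\R^{d\times k}$, and $p=\Proj(x+w)$. Then
\[
\|p-x\|\le2\|w\|\qquad\text{and}\qquad f(p)\le f(x)+\iprod{\grad f(x)}{w}+4L\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu=x+w-p$. By \eqref{eq:nearest}, $\|\nu\|\le\|w\|$ and $\iprod{\grad f(p)}{\nu}=0$. Since $p-x=w-\nu$, the first claim follows. Moreover, by \eqref{eq:lip},
\[
\iprod{\grad f(x)}{p-x}=\iprod{\grad f(x)}{w}+\iprod{\grad f(p)-\grad f(x)}{\nu}
\le\iprod{\grad f(x)}{w}+2L\|w\|^2 .
\]
Insert this and $\frac L2\|p-x\|^2\le2L\|w\|^2$ into \eqref{eq:upper} for $f$.
\end{proof}

The second lemma bounds the drift.

\begin{lemma}\label{lem:drift}
We have $Z\le3\alpha\,(U+2s+\kappa)$.
\end{lemma}

\begin{proof}
Let $\lambda_i^r:=g_i^r+c_i^r-g^r$. (Up to scaling, this is the quantity tracked by the Lyapunov function of \cite{ZHSJ}.) Summing the local steps gives
\[
y^r-\hz_{i,t}^r=\eta\tau\,e_{i,t}^r+\eta t\,(g^r+\lambda_i^r).
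\]
By Lemma~\ref{lem:descent}, $\|z_{i,t}^r-y^r\|\le2\|\hz_{i,t}^r-y^r\|$. Since $\eta\tau L=\alpha/\sqrt n$, the bounds \eqref{eq:basic} yield
\begin{equation}\label{eq:Z}
Z\le\frac{2\alpha}{\sqrt n}\Big((\sqrt n\,s+Z)+(U+Z)+\av\lambda\Big).
\end{equation}
In the first round $\lambda_i^1=g_i^1-g^1$, which contributes $\zeta/\sqrt R=\sqrt n\,\kappa$ to $\av\lambda$. In later rounds, \eqref{eq:compact} shows that $\lambda_i^{r+1}$ is obtained by centering
\[
g_i^{r+1}-v_i^r=(g_i^{r+1}-g_i^r)-e_{i,\tau}^r
\]
over the clients. Also, $\|g_i^{r+1}-g_i^r\|\le L\|y^{r+1}-y^r\|\le2\alpha\|v^r\|$ by \eqref{eq:lip}, \eqref{eq:compact}, and Lemma~\ref{lem:descent}. The triangle inequality and \eqref{eq:basic} now give
\[
\av\lambda\le\sqrt n\,\kappa+2\alpha\av v+\av{e_\tau}
\le\sqrt n\,\kappa+2\alpha(U+s)+\sqrt n\,s+Z .
\]
Substituting into \eqref{eq:Z} and using $n\ge1$ and $\alpha\le1/24$, we get
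\[
Z\le6\alpha Z+2\alpha(1+2\alpha)(U+2s+\kappa)\le\tfrac14Z+\tfrac{13}{6}\alpha\,(U+2s+\kappa).
\]
The claim follows because $\frac43\cdot\frac{13}6<3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:descent} with $w=-\teta g^r$ gives $\|\mG_{\teta}(y^r)\|\le2\|g^r\|$, which is the first inequality in \eqref{eq:main}. With $w=-\teta v^r$ and \eqref{eq:compact}, it gives
\[
\iprod{g^r}{v^r}\le\frac{f(y^r)-f(y^{r+1})}{\teta}+4\alpha\|v^r\|^2 .
\]
Since $g^r$ is $\mF_0^r$-measurable and $v^r-u^r$ is the average of the errors $\xi_{i,t}^r$,
\[
2\,\bE\iprod{g^r}{v^r}=2\,\bE\iprod{g^r}{u^r}=\bE\big[\|g^r\|^2+\|u^r\|^2-\|u^r-g^r\|^2\big].
\]
Averaging over $r$, and using $f(y^{R+1})\ge f^\star$ and \eqref{eq:basic}, we obtain
\[
\av g^2+U^2\le\frac{2\Delta}{\teta R}+Z^2+8\alpha(U+s)^2 .
\]
By Lemma~\ref{lem:drift} and the Cauchy--Schwarz inequality, $Z^2\le54\alpha^2(U^2+s^2+\kappa^2)$. Hence
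\[
Z^2+8\alpha(U+s)^2\le(54\alpha^2+16\alpha)(U^2+s^2+\kappa^2)\le20\alpha\,(U^2+s^2+\kappa^2).
\]
As $20\alpha\le1$, the term $U^2$ is absorbed by the left-hand side. Finally, $\Omega^1/(\teta R)=\Delta/(\teta R)+\kappa^2$, so
\[
\av g^2\le\frac{2\Delta}{\teta R}+\kappa^2+20\alpha s^2\le\frac{2\Omega^1}{\teta R}+20\alpha s^2 .
\]
Multiplying by $4$ and recalling that $\teta=\sqrt n\,\eta\tau$ gives the second inequality in \eqref{eq:main}. \qed

\end{document}
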